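# GENERALIZED RESOLUTION AND TIGHT CLAUSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hooker's generalized resolution applies to clauses asserting that at least a given number of literals are true. He proved that a consistent system contains all of its prime implications once it is complete with respect to cancellation and circulant resolution. We give a short constructive proof, with cancellation understood as in his own proof and examples. One pass through the variables builds a solution that minimizes the number of true literals in a given clause. The proof rests on the observation that a clause that is tight at some stage of the pass stays tight. It needs no induction on the degree, no longest counterexample, and no appeal to the completeness of ordinary resolution.

**Keywords**

Propositional logic, resolution, cardinality clauses, prime implications, integer programming.

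## 0. Introduction

Quine [6] showed that ordinary resolution reduces inference from many premises to inference from one. When resolution has nothing more to add to a consistent set of clauses, any clause that follows from the set follows from one of its members. Hooker ([4], theorem 3) extended this result to clauses of the form "at least β of these literals are true". He used two operations, one that cancels opposite literals and one that sums clauses arranged in a circulant pattern.

Hooker's proof first treats β = 1 by Quine's method of a longest counterexample. It then proceeds by induction on β, again choosing a longest counterexample and analyzing the clauses that dominate its neighbors. Later work of Hooker [5] on general 0–1 inequalities, and of Barth [1] on clauses, uses resolution together with "diagonal sums". These sums are free of the sign restriction on circulant sums, so that for clauses one can start from Quine's theorem and climb one degree at a time. That argument does not by itself give the theorem of [4], whose operations are the ones we use here.

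Our approach is to construct a solution. Each premise gives an obvious lower bound on the number of true literals in a proposed conclusion, and we call a premise *tight* if its bound is the best one. We visit each variable once, making a literal of the conclusion true only when every tight premise contains it. Tight premises stay tight, and a single appeal to circulant resolution at the end shows that we have a solution attaining the bound. All degrees are handled at once, and Quine's theorem is a special case.

Several ingredients are borrowed. Lemma 1 is a form of Hooker's criterion for domination, and the resolvents in lemma 2 are adapted from those in his proof. Both lemmas are proved in full. For ordinary clauses, the construction of a solution one variable at a time is well known; see Dechter and Rish [3], and Davarnia and Hooker [2] for the 0–1 setting. Keeping tight constraints tight is a familiar device of primal-dual algorithms. Our contribution is the single pass that replaces the inductive and extremal arguments.

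Sections 1 and 2 give the definitions, and section 3 gives the proof. Section 4 reads the proof as an algorithm. Section 5 explains a slip in the printed definition of cancellation in [4], which must be disregarded for the theorem to hold.

## 1. Clauses and domination

The *literals* of a variable $x_j$ are $x_j$ and $\neg x_j$. A *literal set* contains at most one literal of each of the variables $x_1,\dots,x_n$. It is *full* if it contains exactly one of each.

A *clause* $(A,\beta)$ consists of a literal set $A$ and an integer *degree* $\beta$, with $1\le\beta\le|A|$. It asserts that at least $\beta$ literals of $A$ are true. A *reduction* of it is a clause obtained by deleting $t\ge0$ literals and lowering the degree by $t$.

A *system* is a finite set of clauses, and it is *consistent* if it has a solution. One clause *dominates* another if it logically implies it. A *prime implication* of a system is an implied clause that no other implied clause dominates.

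**LEMMA 1**

Let $D$ be a literal set. The least number of true literals of $D$ in a solution of the clause $(A,\beta)$ is
$$\max\{0,\ \beta-|A\setminus D|\}.$$

*Proof*

This is clearly a lower bound. To attain it, make all of $D$ false and all of $A\setminus D$ true. These requirements agree, since a variable occurring in both sets occurs with opposite signs. Then change $\max\{0,\beta-|A\setminus D|\}$ literals of $A\cap D$ to true. There are enough of them because $\beta\le|A|$. □

## 2. Generalized resolution

We need only one special case of each of Hooker's operations. In both, the parents are clauses of a consistent system.

*Cancellation.* Suppose two clauses have reductions
$$(P\cup\{x_j\},\gamma)\quad\text{and}\quad(Q\cup\{\neg x_j\},\gamma),$$
where $P\cup Q$ is a literal set containing no literal of $x_j$. Suppose also that every literal common to the two parents is retained in both reductions. Then $(P\cup Q,\gamma)$ is a *cancellation resolvent*. This is the operation of [4], section 5, with exactly one variable cancelled.

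*Circulant summation.* Let $D$ be full. Suppose that in a nonempty family of clauses, deleting the literals outside $D$ leaves reductions of the same degree $\gamma\ge1$. Suppose also that no literal of $D$ belongs to every clause of the family. Then $(D,\gamma+1)$ is a *circulant resolvent*. This is the operation of [4], section 6, with $J=\{1,\dots,n\}$. The sign restriction imposed there says that each deleted literal is opposite to a literal of the resolvent, and it holds because $D$ is full.

Both resolvents follow from their parents. In the first case one of $x_j,\neg x_j$ is false, so that $P$ or $Q$ has $\gamma$ true literals. In the second case some literal of $D$ is true, and a reduction that omits it supplies $\gamma$ others. Since the system is consistent, the degree of a resolvent is therefore at most its number of literals, and it is indeed a clause.

We call a system *closed* if each resolvent of these two kinds is dominated by a clause of the system. A system that is complete with respect to generalized resolution has this property for all of Hooker's resolvents, and so is closed.

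## 3. Proof of completeness

Fix a consistent system $(A_1,\beta_1),\dots,(A_m,\beta_m)$. It is convenient to list with it a *dummy clause* $(A_0,\beta_0)=(\emptyset,0)$, which asserts nothing and is never a parent. For a literal set $D$, put
$$r_i(D)=\beta_i-|A_i\setminus D|,\qquad r(D)=\max_{0\le i\le m}r_i(D)\ \ge\ 0 .$$
Clause $i$ is *tight* for $D$ if $r_i(D)=r(D)$. At least one clause is always tight.

**LEMMA 2**

Let the system be consistent and closed, and let $D$ be a literal set.

(a) If $D$ contains no literal of $x_j$, then one of $x_j,\neg x_j$ belongs to no tight clause.

(b) If $D$ is full and $r(D)>0$, then some literal of $D$ belongs to every tight clause.

*Proof*

Write $r=r(D)$. No resolvent can force $r+1$ literals of $D$ to be true. If it did, so would a clause of the system that dominates it, contrary to lemma 1.

If (b) fails, the tight clauses have the circulant resolvent $(D,r+1)$, which we have just excluded.

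If (a) fails, there are tight clauses $i,k$ with $x_j\in A_i$ and $\neg x_j\in A_k$. Let
$$K=(A_i\cap A_k)\setminus D,\qquad P=(A_i\cap D)\cup K,\qquad Q=(A_k\cap D)\cup K .$$
By tightness, the two clauses reduce to $P\cup\{x_j\}$ and $Q\cup\{\neg x_j\}$ with the same degree $r+|K|+1$. All common literals are retained. Also $P\cup Q$ has no opposite literals, since $D$ has none and the opposite of a literal in $K$ lies in neither parent. Thus $(P\cup Q,\ r+|K|+1)$ is a cancellation resolvent. Only $|K|$ of its literals lie outside $D$, so it forces $r+1$ literals of $D$ to be true, which is again excluded. □

**THEOREM 1**

Let a system be consistent and closed. Then every clause it implies is dominated by one of its clauses. In particular, a consistent system that is complete with respect to generalized resolution contains every one of its prime implications.

*Proof*

Let $C$ be a literal set. We construct a solution in which at most $r(C)$ literals of $C$ are true. Start with $D=C$, and carry out the following steps for $j=1,\dots,n$. Tightness always refers to the current $D$.

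*Step 1.* If $D$ contains a literal of $x_j$ that belongs to every tight clause, delete it from $D$.

*Step 2.* If $D$ now contains no literal of $x_j$, insert one that belongs to no tight clause. Lemma 2(a) provides it.

A deletion lowers $r_i$ by one for each tight clause and raises no $r_i$. An insertion leaves $r_i$ unchanged for each tight clause and raises the others by at most one. Since the $r_i$ are integers, a deletion lowers $r(D)$ by one, an insertion leaves it unchanged, and *every tight clause stays tight*.

After stage $j$, the set $D$ contains a literal of $x_j$ that some tight clause lacks. That literal is not touched again, and that clause stays tight. Hence the final $D$ is full, and none of its literals belongs to every tight clause. Lemma 2(b) gives $r(D)=0$. It follows that there were exactly $r(C)$ deletions.

Now make every literal of $D$ false. Since $D$ is full, clause $i$ has $|A_i\setminus D|$ true literals, and this is at least $\beta_i$ because $r_i(D)\le0$. So we have a solution of the system. A literal of $C$ can be true only if it was deleted, and therefore at most $r(C)$ of them are true.

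If the system implies $(C,\beta)$, this solution shows that $\beta\le r(C)$. Thus $\beta\le r_i(C)$ for some $i\ge1$, and clause $i$ dominates $(C,\beta)$ by lemma 1. If $(C,\beta)$ is prime, it must be clause $i$ itself. □

We have cancelled only one variable at a time, so theorem 1 includes corollary 2 of [4]. The proof also gives the result behind corollary 1 of [4], that cancellation alone suffices for conclusions of degree 1. Indeed, if no clause of the system dominates $(C,1)$, then $r(C)=0$. The value $r(D)$ then stays zero throughout, and we obtain a solution violating $(C,1)$ without using lemma 2(b). For systems of ordinary clauses this is Quine's theorem.

## 4. A one-pass algorithm

The construction can be run without knowing whether the system is closed.

**COROLLARY 1**

Given a consistent system of $m\ge1$ clauses and a literal set $C$, one can find in $O(mn)$ arithmetic operations either a solution with the fewest possible true literals in $C$, or a resolvent that no clause of the system dominates.

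*Proof*

Compute the numbers $r_i(C)$ and update them as $D$ changes, at a cost of $O(m)$ per stage. If step 2 cannot be performed, or if the pass ends with $r(D)>0$, the proof of lemma 2 exhibits a resolvent that forces $r(D)+1$ literals of $D$ to be true. By lemma 1 it is undominated. Otherwise we obtain a solution with at most $r(C)$ true literals in $C$, and by lemma 1 no solution has fewer. □

As an example, take the system (7) of [4],
$$x_1+x_2\ge1,\qquad x_1+x_3\ge1,\qquad x_2+x_3\ge1 .$$
For $C=\{x_1,x_2\}$, only the first clause is initially tight. The pass deletes $x_1$, inserts $\neg x_1$, keeps $x_2$ and inserts $\neg x_3$, which gives the optimal solution $(1,0,1)$. For $C=\{x_1,x_2,x_3\}$, all three clauses are tight and nothing changes. The pass ends with $r(D)=1$ and returns the circulant resolvent $x_1+x_2+x_3\ge2$.

## 5. A remark on the definition of cancellation

This section is not needed for the proof. It records how our cancellation rule relates to two side conditions printed after (18) and (19) in [4].

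The first condition is that literals common to the parents be retained. The reductions (45) and (46) in Hooker's proof need not satisfy it. We have observed it, and this is the only purpose of the set $K$ in lemma 2.

The second consists of the inclusions $P_i\subset P_i'$ and $N_i\subset N_i'$. Hooker's proof and examples do not observe them, and neither do we. The theorem would be false if they were imposed in either direction.

As printed, they allow a literal to be deleted only if its opposite occurs in the other parent. Consider
$$(\{x_1,x_2,x_3\},2),\qquad(\{\neg x_1,x_3\},1).$$
The degrees can then be equalized only by deleting $x_1$, which leaves nothing to cancel. There is no circulant resolvent on any $J$, because the sign restriction keeps $x_3$ in both reductions.

If reversed, the inclusions require a pair of opposite literals to be either cancelled or deleted from both parents. Consider
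$$(\{x_1,x_2\},1),\qquad(\{\neg x_1,\neg x_2,x_3\},2).$$
The first clause has no proper reduction, so both variables would have to be cancelled at degree 1, which leaves degree 0. There is again no circulant resolvent, because the second clause would have to lose both $\neg x_1$ and $\neg x_2$.

Each of these consistent systems implies $x_3$, although none of the four clauses does so alone.

## References

[1] P. Barth, *Logic-Based 0-1 Constraint Programming* (Kluwer, Boston, 1996).

[2] D. Davarnia and J.N. Hooker, Consistency for 0–1 programming, arXiv:1812.02215 (2018).

[3] R. Dechter and I. Rish, Directional resolution: The Davis-Putnam procedure, revisited, *Proc. 4th Int. Conf. on Principles of Knowledge Representation and Reasoning* (1994) pp. 134–145.

[4] J.N. Hooker, Generalized resolution and cutting planes, Ann. Oper. Res. 12(1988)217.

[5] J.N. Hooker, Generalized resolution for 0–1 linear inequalities, Ann. Math. Artif. Intell. 6(1992)271.

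[6] W.V. Quine, A way to simplify truth functions, Amer. Math. Monthly 62(1955)627.
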